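# ON THE NUMBER OF DERIVATIVE EVALUATIONS FOR EQUATIONS WITH NONDIFFERENTIABLE OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how often $F'$ must be evaluated when $F(x)+G(x)=0$ is solved by a deterministic method that uses only values of $G$. Let $F'$ and $G$ have given positive Lipschitz constants satisfying the Zabrejko–Nguen condition, and take the worst case over all Banach spaces. To guarantee in $n+1$ steps the accuracy that the Newton–Kantorovich iteration guarantees in $n$ steps, $\log^* n+O(1)$ evaluations of $F'$ are necessary and sufficient if the majorant has a simple zero. If the zero is double, the number is $(1+o(1))(\ln n)^2$. We also prove a local version for any concave modulus of continuity of $F'$, with lower bounds in infinite-dimensional Hilbert space.

*Keywords and phrases:* Banach space, Newton's method, nondifferentiable operator, majorant, iterated logarithm.

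## 1. Introduction

Let $X$ be a real Banach space, with closed balls $U(x,r)$. Consider the equation

$$F(x)+G(x)=0, \tag{1}$$

where $F:X\to X$ is Fréchet differentiable and $G:X\to X$ is known only through its values. After a translation and a multiplication by $F'(x_0)^{-1}$, we may take $x_0=0$ as the starting point and $F'(0)=I$. Argyros [2] imposes bounds of the form

$$\|F'(x+h)-F'(x)\|\le A(r,\|h\|),\qquad \|G(x+h)-G(x)\|\le B(r,\|h\|),\qquad x\in U(0,r), \tag{2}$$

and treats side by side the iterations

$$z_{i+1}=z_i-(F(z_i)+G(z_i)),\qquad z_0=0, \tag{3}$$

and

$$x_{i+1}=x_i-F'(x_i)^{-1}(F(x_i)+G(x_i)),\qquad x_0=0. \tag{4}$$

The first never evaluates a new derivative, while the second does so at every step. When $G$ is present, even (4) is in general no better than linearly convergent. We ask how many of its derivative evaluations are really needed.

A *schedule* is a set $\Sigma$ of positive integers. Let $\nu(i)$ be the largest element of $\Sigma\cup\{0\}$ not exceeding $i$. Then (3) and (4) are the extreme cases of

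$$x_{i+1}=x_i-F'(x_{\nu(i)})^{-1}(F(x_i)+G(x_i)),\qquad x_0=0. \tag{5}$$

Our lower bounds apply to a much wider class. An *$(n,k)$-method* is any deterministic rule that selects points $y_0,\dots,y_{n-1}$ one after another and finally returns a point $y_n$. For each $i<n$ it is told $F(y_i)$ and $G(y_i)$. It may then also ask for the operator $F'(y_i)$, but for at most $k$ values of $i$. Every decision may depend arbitrarily on the answers already received.

Iteration (4) goes back to Zincenko [14]. Zabrejko and Nguen [12] gave majorant estimates for (3) and (4), and Chen and Yamamoto [4] allowed approximate derivatives. For $G=0$, convergence under arbitrary schedules was proved by Dennis [5], and periodic schedules were studied by Shamanskii [10] and Brent [3]. In that case $m$ steps with one derivative have order $m+1$, against $2^m$ for Newton's method, so omitted derivatives are costly. Periodic schedules are also used in optimization [1], [6], where lower bounds with separate gradient and Hessian budgets have recently appeared [11], [13]. Jang and Ryu [8] showed that derivatives do not improve the worst-case factor of Picard's iteration for contractions. We have not found the question above in these works or elsewhere.

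Put $\ell_0(n)=n$ and $\ell_{j+1}(n)=\max\{1,\log_2\ell_j(n)\}$, and let $\log^*n$ be the least $j$ with $\ell_j(n)=1$. In Section 2 we take $A(r,t)=Lt$ and $B(r,t)=\epsilon t$ with $L,\epsilon>0$, assume the existence condition of [12], and consider the worst case over all Banach spaces. We prove the following.

(a) If the majorant has a simple zero, the best error of an $(n,k)$-method has order

$$\kappa_0^n,\qquad \kappa^n n^\theta,\qquad \kappa^n(\ln n)^\theta,\qquad \kappa^n(\ln\ln n)^\theta,\ \dots$$

for $k=0,1,2,3,\dots$, with explicit $\kappa<\kappa_0<1$ and $\theta>0$.

(b) To match in $n+d$ steps the guarantee of $n$ steps of (4), with $d\ge1$ fixed, one needs $\log^*n+O(1)$ derivatives if the zero is simple. If it is double, one needs $(1+o(1))(\ln n)^2/d$, whatever the constants of the problem.

In Section 3 we start near a solution and let $A(r,t)$ be any concave modulus of continuity in $t$. The $\log^*$ law persists for Hölder derivatives, already in infinite-dimensional Hilbert space, and it changes for logarithmic moduli.

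The lower bounds use the resisting oracle of Nemirovsky and Yudin [9], in which each query uncovers one new coordinate. The additional difficulty here is that a derivative shows how $F$ acts on all coordinates, including the hidden ones. In Theorem 1 we sort the monomials of the majorant by the step that accounts for them, an idea suggested by the description of Newton's iterates through trees in [7].

## 2. Optimality Theorems

Fix $a,L>0$ and $0<\epsilon<1$ with $2La\le(1-\epsilon)^2$. Let $\mathcal K(X)$ be the class of pairs $(F,G)$ with $F'(0)=I$ and

$$\|F(0)+G(0)\|\le a,\qquad \|F'(x)-F'(y)\|\le L\|x-y\|,\qquad \|G(x)-G(y)\|\le\epsilon\|x-y\|. \tag{6}$$

Let $s$ be the smaller zero of the majorant

$$\chi(t)=a-(1-\epsilon)t+\tfrac12Lt^2. \tag{7}$$

By [12] (see also [2, Theorem 3]), equation (1) has exactly one solution $x^*$ in $U(0,s)$. Define

$$D=1-Ls,\qquad \kappa=\epsilon/D,\qquad \kappa_0=\epsilon+Ls. \tag{8}$$

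Since $D=\epsilon+\sqrt{(1-\epsilon)^2-2La}$, we have $\kappa<\kappa_0<1$ for a simple zero and $\kappa=1$ for a double zero. To a schedule $\Sigma$ we attach the numbers

$$t_0=0,\qquad t_{i+1}=t_i+\frac{\chi(t_i)}{1-Lt_{\nu(i)}},\qquad \delta_i=t_{i+1}-t_i,\qquad v_i=\frac{L(s-t_i)}{D}. \tag{9}$$

From $\chi(s-u)=(D-\epsilon)u+\frac12Lu^2$ we obtain

$$v_{i+1}=v_i\,\frac{\kappa+v_{\nu(i)}-v_i/2}{1+v_{\nu(i)}}, \tag{10}$$

and expanding $\chi$ at $t_i$ gives

$$\chi(t_{i+1})=\big(\epsilon+L(t_i-t_{\nu(i)})+\tfrac12L\delta_i\big)\delta_i. \tag{11}$$

Let $E_X(n,k)$ be the infimum, over all $(n,k)$-methods, of $\sup_{\mathcal K(X)}\|y_n-x^*\|$, and put $E(n,k)=\sup_XE_X(n,k)$. The positive constants $c,C$, and those implied by $O$ and $\asymp$, depend only on the parameters of the class and on the delay $d$ where it occurs.

Part (a) of the following lemma is the usual majorant argument [4], [5], [12].

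**Lemma.** (a) *For every schedule, $t_i$ increases to $s$. For $(F,G)\in\mathcal K(X)$, iteration (5) is well defined and $\|x_i-x^*\|\le s-t_i$.*

(b) *Enlarging the schedule does not increase any $v_i$.*

**Proof.** (a) By (10) and induction, the $v_i$ are positive and decreasing. Since $\delta_i\ge\chi(t_i)$, the limit of $t_i$ is $s$.

Write $H=F+G$. Suppose that $\|x_{j+1}-x_j\|\le\delta_j$ for $j<i$ and that $\|H(x_i)\|\le\chi(t_i)$, as is true for $i=0$. Banach's lemma gives $\|F'(x_{\nu(i)})^{-1}\|\le(1-Lt_{\nu(i)})^{-1}$, so $h=x_{i+1}-x_i$ has norm at most $\delta_i$. Moreover,

$$H(x_{i+1})=\int_0^1\big(F'(x_i+\tau h)-F'(x_{\nu(i)})\big)h\,d\tau+G(x_{i+1})-G(x_i),$$

and (11) yields $\|H(x_{i+1})\|\le\chi(t_{i+1})$. Thus $x_i$ converges to a zero of $H$ in $U(0,s)$, with the stated bound.

(b) The function $v(\kappa+z-v/2)/(1+z)$ is nondecreasing in each variable on $0\le v\le z$. Apply induction to (10). ∎

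The first theorem reduces our question to the scalar recursion (10).

**Theorem 1.** *For all $n\ge1$ and $k\ge0$,*

$$E(n,k)=\min_{|\Sigma|\le k}(s-t_n). \tag{12}$$

*The value $E(n,k)$ is attained in $X=\ell^1(\Gamma)$ for any uncountable set $\Gamma$.*

**Proof.** The Lemma gives the upper bound. For the lower bound, let $f_\gamma$, $\gamma\in\Gamma$, be the unit vectors of $\ell^1(\Gamma)$. We build a pair $(F,G)$ from three data: a schedule $\Sigma$, distinct indices $\gamma_1,\gamma_2,\dots$, and a function $\mu$ from the remaining indices to $\{0,1,\dots,\infty\}$.

Write $e_q=f_{\gamma_q}$. Define a symmetric bilinear map $Q$ as follows, where $p\le q$ and $\gamma,\gamma'$ are remaining indices:

$$Q(e_p,e_q)=\begin{cases}e_q,&p\le\nu(q-1),\\ e_{q+1},&p>\nu(q-1),\end{cases}\qquad Q(e_p,f_\gamma)=\begin{cases}f_\gamma,&p\le\mu(\gamma),\\0,&p>\mu(\gamma),\end{cases}\qquad Q(f_\gamma,f_{\gamma'})=0.$$

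Then $\|Q(x,y)\|\le\|x\|\,\|y\|$. Hence the pair

$$F(x)=x-\tfrac12LQ(x,x),\qquad G(x)=-ae_1-\epsilon\sum_{q\ge1}|x(\gamma_q)|\,e_{q+1} \tag{13}$$

belongs to $\mathcal K(X)$, with $F'(x)h=h-LQ(x,h)$. The vector $x=\sum_q\delta_{q-1}e_q$ has norm $s$, and

$$\tfrac12Q(x,x)=\sum_{q\ge1}\delta_{q-1}\Big(t_{\nu(q-1)}e_q+\big(t_{q-1}-t_{\nu(q-1)}+\tfrac12\delta_{q-1}\big)e_{q+1}\Big).$$

The $e_1$-coordinate of $F(x)+G(x)$ is $\delta_0-a=0$. For $q\ge1$, by (11) and (9), its $e_{q+1}$-coordinate is $(1-Lt_{\nu(q)})\delta_q-\chi(t_q)=0$. Thus $x=x^*$.

Now let an $(n,k)$-method be given. We choose the data while it runs.

- When $y_i$ is named, take a new index $\gamma_{i+1}$ outside the supports of $y_0,\dots,y_i$. This is possible because supports are countable.
- Put $i\ge1$ into $\Sigma$ exactly when $F'(y_i)$ is requested.
- After the output, take $\gamma_{n+2},\gamma_{n+3},\dots$ outside the supports of $y_0,\dots,y_n$.
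- For each remaining $\gamma$, let $\mu(\gamma)$ be the first $i$ with $y_i(\gamma)\ne0$, or $\infty$ if there is none.

We must check that the answers at step $i$ do not depend on later choices. Call an index *old* if it is one of $\gamma_1,\dots,\gamma_i$ or lies in the support of one of $y_0,\dots,y_i$. The values of $Q$ on pairs of old indices are determined by $y_0,\dots,y_i$, by $\gamma_1,\dots,\gamma_{i+1}$ and by $\nu(0),\dots,\nu(i-1)$. So are $F(y_i)$, $G(y_i)$, and $F'(y_i)f_\gamma$ for old $\gamma$.

If $F'(y_i)$ is requested, then $\nu(i)=i$. An index $\gamma$ that is not old will either become some $\gamma_q$ with $q>i$, or will have $\mu(\gamma)>i$. In both cases the definition of $Q$ gives

$$Q(y_i,f_\gamma)=\Big(\sum_{p=1}^{i}y_i(\gamma_p)\Big)f_\gamma .$$

Hence $F'(y_i)$ is determined as well, and all answers agree with the final pair (13).

Finally, $|\Sigma|\le k$, and $y_n$ vanishes at $\gamma_q$ for $q>n$. Therefore $\|y_n-x^*\|\ge\sum_{q>n}\delta_{q-1}=s-t_n$. ∎

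By part (b) of the Lemma, $E(n,n)$ is the error bound of iteration (4). We next solve the minimization problem (12) for a simple zero.

**Theorem 2.** *Suppose that $2La<(1-\epsilon)^2$, and put*

$$\theta=\frac{\ln(\kappa_0/\kappa)}{\ln(1/\kappa_0)}.$$

*Then $E(n,0)\asymp\kappa_0^n$ and, uniformly in $n\ge1$ and $k\ge1$,*

$$E(n,k)\asymp\kappa^n\,\ell_{k-1}(n)^\theta. \tag{14}$$

**Proof.** Put $\lambda=\ln(1/\kappa_0)$ and

$$g(v)=\ln\frac{\kappa+v}{\kappa(1+v)}.$$

The function $g$ is increasing, $g(v)\asymp v$ on $[0,v_0]$, and $g(v_0)=\ln(\kappa_0/\kappa)=\theta\lambda$. Recursion (10) reads

$$v_{i+1}=\kappa\, e^{g(v_{\nu(i)})}\Big(1-\frac{v_i}{2(\kappa+v_{\nu(i)})}\Big)v_i .$$

Hence $v_i\le v_0\kappa_0^i$. The bracket lies between $\max\{\frac12,1-\frac{v_i}{2\kappa}\}$ and $1$. Thus for $m\le n$, uniformly in $\Sigma$,

$$\ln\frac{v_n}{v_m\kappa^{n-m}}=\sum_{i=m}^{n-1}g(v_{\nu(i)})+O(\kappa_0^m). \tag{15}$$

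In particular, $s-t_n\asymp\kappa^ne^\Lambda$, where $\Lambda=\sum_{i<n}g(v_{\nu(i)})$. This settles $k=0$. For $k\ge1$ write $\ell_j=\ell_j(n)$ and $N=\ell_{k-1}$. By Theorem 1, it suffices to show that the least value of $\Lambda$ is $\theta\ln N+O(1)$.

*Upper bound.* Fix $M\ge2$ with $\kappa_0^M\le\frac14$. Put

$$m_j=\lceil M\ell_j\rceil\quad(0\le j<k),\qquad m_k=\lceil\lambda^{-1}\ln m_{k-1}\rceil,\qquad \Sigma=\{m_1,\dots,m_k\}.$$

The indices $i<m_k$ contribute at most $\theta\lambda m_k\le\theta\ln N+C$ to $\Lambda$. Every other $i<n$ lies in a range $m_j\le i<m_{j-1}$ with $1\le j\le k$, and such a range contributes at most $C\kappa_0^{m_j}m_{j-1}$. For $j=k$ this is at most $C$.

For $j<k$ the range is empty if $\ell_{j-1}=1$. Otherwise it contributes at most $C/\ell_{j-1}$, since $\kappa_0^{m_j}\le4^{-\ell_j}\le\ell_{j-1}^{-2}$. Those $\ell_j$ that exceed $1$ decrease at least by the factor $3/2$ at each step, so these contributions have a bounded sum.

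*Lower bound.* Let $|\Sigma|\le k$. Since $\Lambda\ge0$, we may assume that $N$ exceeds a large constant, and that $\Lambda\le\theta\ln N$. List the elements of $\Sigma$ below $n$ as $n_1<n_2<\cdots$, and continue the list with the value $n$, so that $n_{k+1}=n$. By (15), $v_i\ge c\kappa^i$. Hence

$$n_{l+1}\le n_l+C\Lambda\kappa^{-n_l}. \tag{16}$$

Fix $\eta\in(0,\frac12]$ with $\kappa^{-\eta}\le\sqrt2$. We claim that $n_2>\eta N$. Indeed, if $n_l\le\eta y$ for some $y\ge N$, then (16) gives

$$n_{l+1}\le\eta y+C\theta(\ln y)2^{y/2}\le\eta2^y,$$

because $N$ is large. Since $\ell_{j-1}=2^{\ell_j}$ for $1\le j<k$, the inequality $n_2\le\eta\ell_{k-1}$ would lead to $n=n_{k+1}\le\eta n$. This proves the claim.

By (15) again, $v_{n_1}\ge c\kappa_0^{n_1}$, and so

$$\Lambda\ge\theta\lambda n_1+c\kappa_0^{n_1}(n_2-n_1).$$

Put $z=\ln N-\lambda n_1$. If $z\le0$, the first term is at least $\theta\ln N$. If $z>0$, then $n_2-n_1\ge\eta N/2$, and

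$$\Lambda\ge\theta\ln N-\theta z+ce^z\ge\theta\ln N-C.\qquad∎$$

For a fixed integer $d\ge1$, let $K_d(n)$ be the least $k$ such that $E(n+d,k)\le E(n,n)$. This is the number of derivatives needed to stay within $d$ steps of (4). The following is our main result.

**Theorem 3.** *As $n\to\infty$:*

(a) *if $2La<(1-\epsilon)^2$, then $K_d(n)=\log^*n+O(1)$;*

(b) *if $2La=(1-\epsilon)^2$, then $K_d(n)=(1+o(1))(\ln n)^2/d$.*

**Proof.** A bar will mark the quantities belonging to the full schedule, that is, to (4).

(a) By (14), $E(n,n)\le C\kappa^n$. If $k\ge1$ and $E(n+d,k)\le E(n,n)$, then (14) forces $\ell_{k-1}(n+d)\le C$. Hence $K_d(n)\ge\log^*n-C$.

For the converse, put $h_0=1$, $h_{j+1}=2^{h_j}$, and

$$\Sigma_*=\{h_j^2:j\ge0\}=\{1,\,4,\,16,\,256,\,2^{32},\dots\}.$$

At most $\log^*n+1$ of its elements are $\le n$. Its function $\nu_*$ satisfies

$$\sum_{i\ge0}\varrho^{\nu_*(i)}\le1+\sum_{j\ge0}\varrho^{h_j^2}4^{h_j}<\infty\qquad\text{for every }0<\varrho<1. \tag{17}$$

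Take $\Sigma=\Sigma_*\cup\{1,\dots,m\}$. Then $v_m=\bar v_m$, and $\nu(i)\ge(m+\nu_*(i))/2$ for $i\ge m$. By (17), $\sum_{i\ge m}g(v_{\nu(i)})\le C\kappa_0^{m/2}$. Applying (15) to both schedules gives, for $n\ge m$,

$$\ln(v_{n+d}/\bar v_n)\le d\ln\kappa+C\kappa_0^{m/2}.$$

The right side is negative for some $m$ independent of $n$. Hence $K_d(n)\le\log^*n+C$.

(b) Now $\kappa=1$. With $p_i=2/v_i$ and $\Delta_i=p_{i+1}-p_i$, recursion (10) becomes

$$\Delta_i+\frac{2\Delta_i}{p_{\nu(i)}}-\frac{\Delta_i}{p_i}=1. \tag{18}$$

Thus $(1+v_0)^{-1}\le\Delta_i\le1$. Uniformly in $\Sigma$, we therefore have $p_i\asymp i+1$ and $\Delta_i/p_i=\ln(p_{i+1}/p_i)+O(i^{-2})$.

Put $m=\lceil(\ln n)^{3/2}\rceil$, and suppose that $\Sigma\supset\{1,\dots,m\}$. For $N>m$, the elements of $\Sigma$ cut $[m,N]$ into intervals. Let $\tau_l$ be the increase of $\ln p_i$ over the $l$-th interval. Summing (18) over $m\le i<N$, and writing $\Phi(p)=p+\ln p$, we get

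$$N-m=\Phi(p_N)-\Phi(p_m)+S+O(1/m),\qquad S=2\sum_l(e^{\tau_l}-1-\tau_l). \tag{19}$$

For the full schedule, $\bar S=O(\sum_{i\ge m}i^{-2})=O(1/m)$. Use (19) with $N=n+d$ for $\Sigma$, and with $N=n$ for the full schedule. Since $p_m=\bar p_m$, subtraction gives

$$\Phi(p_{n+d})-\Phi(\bar p_n)=d-S+o(1),\qquad \sum_l\tau_l=(1+o(1))\ln n. \tag{20}$$

Suppose that a schedule with at most $k$ elements achieves $p_{n+d}\ge\bar p_n$. By part (b) of the Lemma, it still does so after $1,\dots,m$ are added. There are then at most $k+1$ intervals, and (20) yields

$$d+o(1)\ge S\ge\sum_l\tau_l^2\ge(1+o(1))\frac{(\ln n)^2}{k+1}.$$

With Theorem 1, this is the lower bound.

For the upper bound, fix $\eta\in(0,1)$ and put $\tau=(1-\eta)d/\ln n$. Admit $i>m$ to $\Sigma$ exactly when $p_i\ge e^\tau p_{\nu(i-1)}$. Then every $\tau_l$ is at most $\tau+O(1/m)=(1+o(1))\tau$. Hence

$$S\le(1+o(1))\,\tau\sum_l\tau_l=(1-\eta+o(1))d,$$

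and (20) gives $p_{n+d}>\bar p_n$ for large $n$. All $\tau_l$ except the last are at least $\tau$. So the number of derivatives used is at most

$$m+\frac1\tau\sum_l\tau_l=(1+o(1))\frac{(\ln n)^2}{(1-\eta)d}.$$

Since $\eta$ is arbitrary, (b) follows. ∎

## 3. Local Theorems

We now allow a general modulus in (2), measured relative to the derivative at the solution. Let $w$ be continuous, concave and nondecreasing on $[0,\infty)$, with $w(0)=0$ and $w(t)>0$ for $t>0$. Fix $0<\kappa<1$ and $r>0$ with $\kappa+3w(r)<1$.

Let $\mathcal L(X)$ consist of the pairs $(F,G)$ with $F'(0)=I$ for which (1) has a solution $x^*\in U(0,r)$ such that $J=F'(x^*)$ is invertible and

$$\|J^{-1}(F'(x)-F'(y))\|\le w(\|x-y\|),\qquad \|J^{-1}(G(x)-G(y))\|\le\kappa\|x-y\|. \tag{21}$$

This solution is unique in $U(0,r)$, because $\kappa+w(2r)<1$. Define $E^{\rm loc}_X(n,k)$ like $E_X(n,k)$, with $\mathcal L(X)$ in place of $\mathcal K(X)$. For $0<\varrho<1$ put

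$$\Psi_\varrho(n,k)=\min_{|\Sigma|\le k}\sum_{i=0}^{n-1}w(\varrho^{\nu(i)}),\qquad \Psi=\Psi_{1/2}. \tag{22}$$

If $\varrho^M\le\varrho'$ for a positive integer $M$, then replacing $\Sigma$ by $M\Sigma$ shows that $\Psi_\varrho\le M\Psi_{\varrho'}$. So the choice of $\varrho$ affects (22) only by a constant factor.

**Theorem 4.** *Let $n\ge1$ and $k\ge0$. In every real Banach space, iteration (5) with a suitable schedule gives*

$$E_X^{\rm loc}(n,k)\le r\kappa^ne^{C\Psi(n,k)}. \tag{23}$$

*In every infinite-dimensional real Hilbert space,*

$$E_X^{\rm loc}(n,k)\ge c\kappa^ne^{c\Psi(n,k)}. \tag{24}$$

**Proof.** Put $r_i=\|x_i-x^*\|$. As long as $r_i\le r_{\nu(i)}\le r$, Banach's lemma and (21) give

$$r_{i+1}\le\frac{\kappa+2w(r_{\nu(i)})}{1-w(r_{\nu(i)})}\,r_i\le\kappa_1r_i,\qquad \kappa_1=\frac{\kappa+2w(r)}{1-w(r)}<1.$$

By induction this holds for all $i$, and $r_i\le r\kappa_1^i$. By concavity of $w$, the first fraction is then at most $\kappa\exp(Cw(\kappa_1^{\nu(i)}))$. This proves (23).

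For (24), take a smooth function $\phi$ that vanishes near $0$ and equals $1$ on $[1,\infty)$. The map $T(y)=\phi(\|y\|^2)y$ has $T'(0)=0$, and $T(y)=y$, $T'(y)=I$ for $\|y\|\ge1$. For some absolute constant $C_1\ge1$,

$$\|T'(y)-T'(y')\|\le C_1\min\{1,\|y-y'\|\}.$$

Given a finite schedule $\Sigma$, define

$$\xi_1=\frac{(1-\kappa)r}2,\qquad \beta_q=\frac{w(\xi_{\nu(q-1)+1})}{2C_1},\qquad \xi_{q+1}=(\kappa+(1-\kappa)\beta_q)\,\xi_q .$$

By induction both sequences are nonincreasing and $\beta_q\le\frac12$. Hence $\sum_q\xi_q\le r$.

Let $e_1,e_2,\dots$ be orthonormal. Put

$$Vx=\sum_q\langle x,e_q\rangle e_{q+1},\qquad Wx=\sum_q\beta_q\langle x,e_q\rangle e_q.$$

For $m\in\Sigma\cup\{0\}$, let $\Pi_m$ be the orthogonal projection onto the closed span of the block $\{e_q:\nu(q-1)=m\}$. Define

$$F(x)=x-V\sum_m\beta_{m+1}\xi_{m+1}\,T\Big(\frac{\Pi_mx}{\xi_{m+1}}\Big),\qquad G(x)=-\xi_1e_1-\kappa\sum_q(1-\beta_q)|\langle x,e_q\rangle|\,e_{q+1}. \tag{25}$$

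We check that this pair lies in $\mathcal L(X)$. Clearly $F'(0)=I$. The point $x^*=\sum_q\xi_qe_q$ lies in $U(0,r)$ and has $\|\Pi_mx^*\|\ge\xi_{m+1}$. Therefore $F(x^*)=x^*-VWx^*$, so $x^*$ solves (1). Also $J=I-VW$, so $\|J^{-1}\|\le2$.

The derivative of the sum over $m$ in (25) is block diagonal. By concavity of $w$,

$$\|F'(x)-F'(y)\|\le\tfrac12\max_m w(\xi_{m+1})\min\Big\{1,\frac{\|x-y\|}{\xi_{m+1}}\Big\}\le\tfrac12w(\|x-y\|).$$

This gives the first condition in (21). For the second it suffices to show that $\|J^{-1}V(I-W)\|\le1$. The entry of this operator in row $p$ and column $q$ is

$$(1-\beta_q)\beta_{q+1}\cdots\beta_{p-1}\quad\text{for }p>q,$$

and zero otherwise. Each column sum is at most $1$, because the $\beta_q$ are nonincreasing. Row $p$ telescopes to $1-\beta_1\cdots\beta_{p-1}\le1$. Schur's test gives the required bound.

Now run an $(n,k)$-method. Put $i\ge1$ into $\Sigma$ when $F'(y_i)$ is requested. When $y_i$ is named, choose $e_{i+1}$ orthogonal to $e_1,\dots,e_i$ and $y_0,\dots,y_i$. Choose the vectors after $e_{n+1}$ orthogonal to $y_0,\dots,y_n$ as well.

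The values $F(y_i)$ and $G(y_i)$ involve only $e_1,\dots,e_{i+1}$ and $\nu(0),\dots,\nu(i-1)$. If $F'(y_i)$ is requested, a new block begins at $e_{i+1}$. For $m\ge i$ we have $\Pi_my_i=0$, and these blocks contribute nothing to $F'(y_i)$, since $T'(0)=0$. Thus no answer depends on later choices.

Finally, $y_n\perp e_{n+1}$ and $\xi_{i+1}\ge\xi_1\kappa^i$. Using concavity once more, we obtain

$$\|y_n-x^*\|\ge\xi_{n+1}=\xi_1\kappa^n\prod_{q=1}^n\Big(1+\frac{1-\kappa}{\kappa}\beta_q\Big)\ge\xi_1\kappa^n\exp\Big(c\sum_{i=0}^{n-1}w(\kappa^{\nu(i)})\Big).$$

The last sum is at least $\Psi_\kappa(n,k)$, and (24) follows. ∎

We can now read off how the required number of derivatives depends on the modulus.

**Proposition.** *Let $X$ be an infinite-dimensional real Hilbert space, and let $k_n\ge0$ be integers. The estimate $E_X^{\rm loc}(n,k_n)=O(\kappa^n)$ holds*

(a) *for no choice of $k_n$, if $\sum_iw(2^{-i})=\infty$;*

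(b) *exactly when $k_n\ge\log^*n-O(1)$, if $w(t)=Lt^\alpha$ with $0<\alpha\le1$;*

(c) *exactly when $k_n\ge\log_p\ln n-O(1)$, if $w(t)\asymp(\ln(e/t))^{-p}$ on $(0,1]$ with $p>1$.*

*Here the implied constants may depend on the sequence $(k_n)$. The conditions in* (b) *and* (c) *are sufficient in every real Banach space.*

**Proof.** By Theorem 4, the estimate holds in $X$ exactly when $\Psi(n,k_n)$ is bounded, and boundedness suffices in every Banach space. Part (a) follows from $\nu(i)\le i$.

Suppose that $\Psi(n,k_n)$ is bounded. List a minimizing schedule as in the proof of Theorem 2, with $n_0=0$ and $n_{k_n+1}=n$. Then

$$n_{l+1}\le n_l+C/w(2^{-n_l}).$$

In case (b) this gives $n_{l+1}+M\le2^{n_l+M}$ for a large constant $M$, whence $\log^*n\le k_n+C$. In case (c) it gives $1+n_{l+1}\le C(1+n_l)^p$, whence $\ln n\le Cp^{k_n}$.

Conversely, in case (b) the series $\sum_iw(2^{-\nu(i)})$ converges for the schedule $\Sigma_*$, by (17). In case (c) it converges for the schedule $n_j=\lceil\exp(p^j+j)\rceil$, $j\ge1$, because

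$$n_{j+1}n_j^{-p}\le Ce^{-(p-1)j}.$$

This schedule has at most $\log_p\ln n$ elements below $n$, for $n\ge3$. In both cases, deleting a fixed number of initial elements preserves convergence of the series. ∎

**Remark.** For $L=1$, $\epsilon=1/4$ and $a=5/32$ we have $\kappa_0=1/2$, $\kappa=1/3$ and $\theta=\log_2(3/2)\approx0.585$. Thus the worst-case error is of order $2^{-n}$ for (3) and $3^{-n}$ for (4). One well-placed derivative already gives $3^{-n}n^{\theta}$, and two give $3^{-n}(\ln n)^{\theta}$. By (15) and (17), whenever the zero is simple, the fixed schedule $1,4,16,256,2^{32},\dots$ has an error bound within a constant factor of that of (4).

Our upper bounds use (6) only on $U(0,s)$ and (21) only on $U(0,2r)$, while the examples satisfy these conditions on the whole space. The results therefore hold equally for operators defined on balls. The lower bounds require infinite dimension. The exponent $\theta$ and the asymptotics in Theorem 3(b) are worst-case statements over Banach spaces, and we do not claim them for Hilbert spaces.
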